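# Learning Long-Term Risk Without Observing a Failure: Sharp Data Thresholds for Stable Systems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failures of a well-designed system are too rare to appear in its data, and its dynamics are seldom known. We determine how much failure-free data is then needed to estimate long-term risk to small relative error. The system is a continuously observed diffusion with unknown drift and known, small, additive, nondegenerate noise. It has a strict Lyapunov function on a bounded safe set. Let $p$ be its failure probability per unit time. For drifts that are holomorphic and square-integrable on a known bounded convex domain, we find two sharp thresholds in the small-noise limit. A record of normal operation needs length $\exp((1+o(1))(\log\log 1/p)^2/G_\Gamma)$. Short rollouts confined to a safe sub-region need to number $(\log 1/p)^{2/\omega_\Gamma-1+o(1)}$. Here $G_\Gamma$ and $\omega_\Gamma$ are the minima of a pluricomplex Green function and of a pluriharmonic measure along the most likely failure paths. Above the threshold, kernel regression combined with the risk PDE has vanishing relative error at all long horizons at once. Below it, no estimator can guarantee even a constant factor. We also characterize the Denjoy–Carleman smoothness classes in which such learning is possible. In each class, either a record of length $\exp((\log 1/p)^\theta)$ suffices for every $\theta\in(0,1)$, or length $p^{-(1-\theta)}$ is insufficient for every such $\theta$.

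## I. Introduction

Estimating a failure probability $p$ by counting failures takes about $1/p$ observations. Wang, Chern and Nakahira [1] proposed to avoid this cost by combining short-term data from a sub-region with the partial differential equation (PDE) that the risk satisfies. Their error bound, however, assumes known dynamics, in which case the PDE and its boundary conditions already determine the risk. The bound is also absolute, with a constant that is exponential in the inverse noise variance. They leave unknown dynamics to future work. That is the case in which the data must carry information about states that were never visited.

We settle this problem for systems with small additive noise and a strict Lyapunov function on a bounded safe set. The analysis has two parts. In the first, we find how accurately the drift must be known, and where, to determine the risk at all long horizons (Theorems 1–3). The required accuracy is essentially the noise variance, and it is needed only near the most likely failure paths. In the second, we find what this accuracy costs. For drifts holomorphic on a known convex domain, we obtain the exact threshold exponents for one record of normal operation (Theorem 4) and for short rollouts in a sub-region (Theorem 5). The record in Theorem 4 contains no near miss, since it stays in a ball that shrinks to the operating point. Finally, we give a necessary and sufficient condition on a Denjoy–Carleman class for such learning to be possible (Theorem 6). The condition is strictly stronger than quasianalyticity.

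Section II reviews related work, Section III fixes notation, and Section IV states the problem. Section V characterizes the long-term risk, and Section VI presents the estimator and the thresholds. Section VII gives examples and Section VIII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Risk Probability Estimation

Rare event simulation [2] needs a simulator that can be driven to failure. Physics-informed methods [1], [3] use a model of the dynamics, and scenario methods [4] give one-sided certificates. The closest sample complexity result is due to Cheng and Weare [5]. For finite Markov chains with good local connectivity, they show that temporal difference learning reaches relative accuracy with polynomially many transitions, provided that every state is sampled. When the states are drawn from the invariant law, they observe exponential cost. Relative perturbation bounds for finite chains appear in [6], [7]. Thompson and Sieber [8], [9] estimate escape probabilities from records without an escape by fitting low-order local models. Chang and Sapsis [10] study the limits of learning extremes from scarce data.

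In contrast, our model is nonparametric and our data stay away from the unsafe set. We know of no earlier sharp sample complexity in this setting. The small-noise framework is that of Freidlin and Wentzell [11]. Theorem 1 is a relative-error version of Day's exponential exit law [12].

### B. Extrapolation Beyond the Data

Demanet and Townsend [13] found the optimal exponent for extrapolating a noisy analytic function from an interval. Recent work treats holomorphic maps in high dimension [14] and estimation beyond overlap [15]. Quantitative uniqueness for quasianalytic functions goes back to Bang [16], and we use his argument as presented in [17].

These works concern the extrapolated function itself or averages of it. Our target depends on that function exponentially and over unbounded horizons. Besides Bang's argument, we borrow pluripotential theory [18], [19], Demailly's use of the Ohsawa–Takegoshi theorem [20], [21], self-normalized regression bounds [22], and the Hölder comparison of rare event probabilities [23].

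## III. Preliminaries

The noise level is $\sigma$, and we write
$$\varepsilon=\sigma^2,\qquad L=\log(1/\varepsilon),\qquad T_0=L^3 .$$
All limits are taken as $\varepsilon\to0$, and all estimates are for small enough $\varepsilon$. The positive constants $c,C$ may change from line to line. They may depend on the dimension and other fixed data, but not on $\varepsilon$, the state or the horizon. The closed ball in $\mathbb R^d$ is $B(x,r)$. The law of the system with drift $g$ started at $x$ is $\mathbb P^g_x$. We abbreviate plurisubharmonic to psh.

## IV. Problem Statement

### A. System Description and Data

The state $X_t\in\mathbb R^d$ obeys
$$dX_t=f(X_t)\,dt+\sigma\,dW_t, \tag{1}$$
where $\sigma$ is known and the closed-loop drift $f$ is unknown. A constant invertible noise matrix reduces to (1) by a linear change of coordinates. The safe set $\mathcal C\ni0$ is a known bounded domain with $C^1$ boundary. With $\tau=\inf\{t:X_t\notin\mathcal C\}$, the risk is
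$$F_f(x,T)=\mathbb P^f_x(\tau\le T).$$

**Assumption 1.** The drift $f$ is $C^2$ near $\overline{\mathcal C}$ and $f(0)=0$. There is a function $V$, of class $C^2$ near $\overline{\mathcal C}$, such that
$$c|x|^2\le V(x)\le C|x|^2,\qquad f\cdot\nabla V\le-c|x|^2\qquad\text{on }\overline{\mathcal C}. \tag{2}$$

This assumption holds throughout. The estimators do not use $V$.

**Definition 1 (Failure paths).** The action of a locally absolutely continuous path is $I(\gamma)=\frac12\int|\dot\gamma-f(\gamma)|^2dt$. A *failure path* is a path $\gamma:(-\infty,0]\to\overline{\mathcal C}$ with $\gamma(-\infty)=0$ and $\gamma(0)\in\partial\mathcal C$. Let $U_*$ be the infimum of their actions, and call a failure path *optimal* if $I(\gamma)=U_*$. Let $\Gamma$ be the closure of the union of all optimal failure paths.

The failure probability per unit time is $p=e^{-(U_*+o(1))/\varepsilon}$, so $L=\log\log(1/p)+O(1)$. We consider two kinds of continuously observed data.

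1. A *record of length $n$* is the path from $X_0=0$ up to time $n\wedge\tau$.
2. *Rollouts in $S$.* Here $S\subset\mathcal C$ is a finite union of compact convex sets with nonempty interior. We observe $n$ independent paths started uniformly in $S$, each stopped at time 1 or on leaving $S$.

### B. Objective and Scope

**Definition 2 (Learnability).** Let $\mathcal X$ be a normed space of drifts containing $f$. A *local family* is a family $f_\varepsilon\to f$ in $\mathcal X$ with $f_\varepsilon(0)=0$.

The long-term risk is *learnable* if a single estimator $\hat F$ satisfies
$$\sup_{T\ge T_0}\left|\frac{\hat F(0,T)}{F_{f_\varepsilon}(0,T)}-1\right|\to0\quad\text{in probability}$$
whenever the data come from a local family $f_\varepsilon$. The *whole risk function* is learnable if this holds with the supremum over all initial states $x\in\mathcal C$ and all $T>0$.

The long-term risk is *unlearnable* if some local family has two properties. First, the total variation distance between the data laws under $f$ and $f_\varepsilon$ tends to 0. Second,
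$$\frac{F_{f_\varepsilon}(0,T)}{F_f(0,T)}\to\infty\quad\text{for all horizons }T=T(\varepsilon)\ge T_0\text{ with }F_f(0,T)\to0. \tag{3}$$

In the unlearnable case, no estimator is within a constant factor of the risk with probability $2/3$ under both drifts. We ask two questions.

- How accurately, and where, must the drift be known to determine the long-term risk?
- For which classes of drifts, and with how much failure-free data, is the risk learnable?

Section V answers the first and Section VI the second.

## V. Characterization of Long-Term Risk

**Definition 3 (Perturbation).** A family $g=g_\varepsilon$ of Lipschitz drifts is a *perturbation* of $f$ if $|g-f|\le\sigma+\delta|x|$ on $\overline{\mathcal C}$, where $\delta=\delta(\varepsilon)\to0$.

### A. From Short to Long Horizons

Put $\lambda_g=\mathbb P^g_0(T_0<\tau\le T_0+1)$ and $\Psi_k(q,\lambda)=1-(1-q)(1-\lambda)^k$.

**Theorem 1.** *Let $g$ be a perturbation. Uniformly in $x\in\mathcal C$, $t\ge T_0$ and integers $k\ge0$,*
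$$F_g(x,t+k)=(1+O(\varepsilon))\,\Psi_k\big(F_g(x,t),\lambda_g\big).$$

Theorem 1 expresses the risk at any long horizon through two probabilities with horizon at most $T_0+1$. Its error is relative, so it remains informative for exponentially small risks.

### B. Dependence on the Drift

**Theorem 2.** *Let $g,g'$ be perturbations and let $\theta>0$.*

*(a) If $|g-g'|\le\varepsilon^{1+\theta}$ on $\overline{\mathcal C}$, then $F_{g'}(x,T)/F_g(x,T)\to1$ uniformly in $x\in\mathcal C$ and $T>0$.*

*(b) If $|g-g'|\le\varepsilon^{1+\theta}$ on a fixed neighborhood of $\Gamma$ in $\overline{\mathcal C}$, then $F_{g'}(0,T)/F_g(0,T)\to1$ uniformly in $T\ge T_0$.*

**Theorem 3.** *Let $y\in\Gamma$ and $\theta>0$. Let $\psi=\psi_\varepsilon\ge0$ tend to 0 in $C^2$ on a neighborhood of $\overline{\mathcal C}$, and suppose that $\psi\ge\varepsilon^{1-\theta}$ on a fixed neighborhood of $y$. Then $f_\varepsilon=(1-\psi)f$ satisfies (3).*

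Theorem 3 shows that Theorem 2(b) is sharp in two ways. The exponent 1 cannot be lowered, and no neighborhood of a point of $\Gamma$ can be left out.

## VI. Physics-Informed Learning from Failure-Free Data

### A. Learning Framework

Let $\Omega\subset\mathbb C^d$ be a known bounded convex open set that contains $\overline{\mathcal C}$ and is invariant under complex conjugation. Let $\mathcal H$ be the real Hilbert space of holomorphic functions in $L^2(\Omega)$ that are real on $\Omega\cap\mathbb R^d$. Let $k_x$ be its reproducing kernel at a real point $x$. With integrals taken over all recorded time, set
$$\Sigma=\int k_{X_t}\otimes k_{X_t}\,dt,\qquad \hat f_i=(\Sigma+\varepsilon)^{-1}\int k_{X_t}\,dX^i_t,\qquad \hat F=F_{\hat f}. \tag{4}$$
Thus $\hat f$ is a kernel ridge regression, and $\hat F$ is the exact solution of the risk PDE of [1] for this drift:
$$\partial_T\hat F=\tfrac\varepsilon2\Delta\hat F+\hat f\cdot\nabla\hat F\ \text{ in }\mathcal C,\qquad \hat F=1\ \text{ on }\partial\mathcal C,\qquad \hat F(\cdot,0)=0 .$$
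Given $\Omega$, the estimator has no tuning parameter.

### B. Performance Analysis

The pluricomplex Green function $G$ and the pluriharmonic measure $\omega$ are defined on $\Omega$ by
$$-G=\sup\{v\text{ psh}:\ v\le0,\ v\le\log|z|+O(1)\text{ near }0\},$$
$$-\omega=\sup\{v\text{ psh}:\ v\le0,\ v\le-1\text{ on }S\}.$$
The domain $\Omega$ is hyperconvex and $S$ is locally regular, so the following standard facts apply [18], [19]. The functions $-G$ and $-\omega$ are psh. Both $G$ and $\omega$ are positive and continuous, and they tend to 0 at $\partial\Omega$. Moreover, $G=-\log|z|+O(1)$ near 0, and $\omega=1$ on $S$. For a compact set $K$ we write $G_K=\min_KG$ and $\omega_K=\min_K\omega$.

**Theorem 4 (One record).** *Let $f\in\mathcal X=\mathcal H^d$ satisfy Assumption 1. Let the data be a record of length $n=\exp(bL^2)$, with $b>0$ fixed. With probability tending to 1, the record stays in $B(0,C\sigma L)$.*

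*(a) If $b>1/G_\Gamma$, the long-term risk is learnable by (4). If $b>1/G_{\overline{\mathcal C}}$, so is the whole risk function.*

*(b) If $b<1/G_\Gamma$, the long-term risk is unlearnable.*

**Theorem 5 (Short rollouts).** *Let $f\in\mathcal X=\mathcal H^d$ satisfy Assumption 1. Let the data be $n=\lceil\varepsilon^{-b}\rceil$ rollouts in $S$, with $b>0$ fixed.*

*(a) If $b>2/\omega_\Gamma-1$, the long-term risk is learnable by (4). If $b>2/\omega_{\overline{\mathcal C}}-1$, so is the whole risk function.*

*(b) If $b<2/\omega_\Gamma-1$, the long-term risk is unlearnable. This also holds for adaptively chosen starting points and stopping rules, as long as the paths stay in $S$ and their total duration is at most $n$.*

These thresholds are sharp at every admissible $f$, and (4) attains them without knowing $\Gamma$. The exponents depend on the dynamics only through the location of the optimal failure paths.

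We next determine how much of analyticity is needed. Let $(m_k)$ be nondecreasing with $m_k\ge k$, and put $M_k=m_1\cdots m_k$. Let $Q$ be a closed ball centered at 0 with $\overline{\mathcal C}$ in its interior. For $A\ge1$, let $\mathcal M_A$ be the space of drifts with finite norm
$$\|f\|_A=\sup_{k\ge0,\ x\in Q,\ |v|=1}\frac{|\partial_v^kf(x)|}{A^kM_k}.$$
Their union is the Denjoy–Carleman class of $(m_k)$. For integers $N$ define
$$\Xi(N)=\sum_{\log N<k\le N}\frac1{m_k}.$$

**Theorem 6 (Dichotomy).** *Let $f\in\mathcal M_A$ satisfy Assumption 1, and let $\theta\in(0,1)$.*

*(a) If $\Xi(N)\to\infty$, the whole risk function is learnable in $\mathcal M_A$ from a record of length $\exp(\varepsilon^{-\theta})$. The estimator uses $(m_k)$, $A$ and a strict upper bound on $\|f\|_A$. The record contains no failure with probability tending to 1.*

*(b) Otherwise there are $A'\ge A$ and a sequence $\varepsilon\to0$ along which the long-term risk is unlearnable in $\mathcal M_{A'}$ from a record of length $\exp((1-\theta)U_*/\varepsilon)$.*

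The first failure occurs at time $\exp((U_*+o(1))/\varepsilon)$. In case (b), therefore, no method improves on waiting for a failure at the exponential scale.

## VII. Examples

### A. One Record

Let $f(x)=-x$, and let $\Omega$ be the complex ball of radius $\varrho$ about 0, so that $G(z)=\log(\varrho/|z|)$. Since $I(\gamma)=\frac12\int|\dot\gamma-\gamma|^2dt+|\gamma(0)|^2$, the optimal paths run straight to the nearest boundary points. In every dimension, the threshold length satisfies
$$\log n\sim\frac{\log^2(1/\varepsilon)}{\log\big(\varrho/\operatorname{dist}(0,\partial\mathcal C)\big)}.$$

### B. Rollouts in a Sub-Region

Let $d=1$, $f(x)=-x$, $\mathcal C=(-3,2)$ and $S=[-1,1]$. Let $\Omega$ be the ellipse with foci $\pm1$ and semi-axis sum $\varrho=(2+\sqrt3)^2$. For $x\ge1$ we have $\omega(x)=1-\log(x+\sqrt{x^2-1})/\log\varrho$. Here $\Gamma=[0,2]$ and $\omega_\Gamma=1/2$, so the threshold is $\varepsilon^{-3+o(1)}$ rollouts. Counting failures would take time $e^{(4+o(1))/\varepsilon}$.

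### C. Smoothness Classes

The analytic class $m_k=k$ and the larger class $m_k=k\log(k+e)$ fall under Theorem 6(a). The Gevrey classes $m_k=k^s$ with $s>1$ fall under (b).

Now take integers $N_j\ge e^{N_{j-1}}$ with $N_0=0$, and set $m_k=N_j$ for $N_{j-1}<k\le N_j$. Then $\sum1/m_k=\infty$, so the class is quasianalytic, and the drift near 0 determines the risk. Yet $\Xi\le2$, so the class falls under (b).

## VIII. Conclusion

For stable systems with small additive noise, we found how much failure-free data determines the long-term risk when the drift is holomorphic on a known convex domain. We also found which Denjoy–Carleman classes permit such learning. The results are asymptotic, their constants depend on the dimension, and they do not address the cost of solving the PDE. For the whole risk function, the sufficient conditions in Theorems 4 and 5 are shown to be sharp only when the minimum over $\overline{\mathcal C}$ is attained on $\Gamma$. Degenerate noise, discrete or noisy measurements, and attractors other than a point remain open.

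## Appendix

### A. Basic Estimates

The inequalities (2) persist on a neighborhood of $\overline{\mathcal C}$. We modify $f$ outside that neighborhood so that it is $C^2$ with compact support. In parts A–C, $g$ is a perturbation, extended to a Lipschitz field on $\mathbb R^d$ that is bounded uniformly in $\varepsilon$. No estimate for a general perturbation uses its Lipschitz constant. Note that $|g|\le\sigma+C|x|$ on $\overline{\mathcal C}$. We write
$$\mathcal L=\tfrac\varepsilon2\Delta+g\cdot\nabla,\qquad \Pi_tw(x)=\mathbb E^g_x[w(X_t);\,t<\tau].$$

**Lemma 1.** *Let $g_1,g_2$ be bounded drifts, and let $E$ be determined by the path up to a bounded stopping time $t$. If $\frac1{2\varepsilon}\int_0^t|g_1-g_2|^2(X_s)\,ds\le D$ on $E$, then*
$$\Big|\sqrt{-\log\mathbb P_x^{g_1}(E)}-\sqrt{-\log\mathbb P_x^{g_2}(E)}\Big|\le\sqrt D .$$

*Proof.* Let $Z$ be the Girsanov density of $\mathbb P^{g_1}_x$ with respect to $\mathbb P^{g_2}_x$, and let $s>1$. On $E$, $Z^s$ is at most $e^{s(s-1)D}$ times an exponential martingale. Hölder's inequality gives $\mathbb P_x^{g_1}(E)\le e^{(s-1)D}\,\mathbb P_x^{g_2}(E)^{1-1/s}$. If $\ell=-\log\mathbb P_x^{g_2}(E)>D$, the choice $s=\sqrt{\ell/D}$ gives $-\log\mathbb P_x^{g_1}(E)\ge(\sqrt\ell-\sqrt D)^2$. Now exchange the two drifts. ∎

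Since $|\nabla V|\le C|x|$, (2) gives $\mathcal LV\le-2\alpha V+C\varepsilon$ on $\overline{\mathcal C}$ for some $\alpha>0$. After multiplying $V$ by a small constant, we also have $|\nabla V|^2\le2\alpha V$. Put $a=V/\varepsilon$ and $a_t=a(X_t)$. Then, for a constant $\bar a>0$,
$$\mathcal Le^{\beta a}\le-\alpha\beta(a-\bar a)e^{\beta a}\qquad(0<\beta\le1).$$
Itô's formula yields three consequences. The second uses $\beta=e^{-\alpha(t-s)}$ at time $s$, and the third uses $\mathcal Le^a\le C$.

- **(L1)** The process $\exp\big(a_t+\alpha\int_s^t(a_r-\bar a)\,dr\big)$, $t\ge s$, stopped at $\tau$, is a supermartingale.
- **(L2)** $\mathbb E_x[e^{a_t};t<\tau]\le\exp(e^{-\alpha t}a(x)+\bar a)$.
- **(L3)** $\mathbb P_x(\sup_{s\le t\wedge\tau}V(X_s)\ge v)\le e^{-v/\varepsilon}(e^{a(x)}+Ct)$.

Fix $r>0$ with $B(0,2r)\subset\mathcal C$. Fix $v_1>0$ so small that $2v_1\le\min_{\partial\mathcal C}V$ and
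$$\mathcal B=\{x\in\mathcal C:V(x)\le v_1\}\subset B(0,r).$$
Put $T_1=\alpha^{-1}\log(\max_{\overline{\mathcal C}}V/\varepsilon)=O(L)$. For $t\ge T_1$, the right side of (L2) is at most $e^{1+\bar a}$. Hence, with $\xi=e^{-c/\varepsilon}$,
$$\mathbb P_x(t<\tau,\,X_t\notin\mathcal B)\le\xi\quad(x\in\mathcal C,\ t\ge T_1),\qquad \mathbb P_x(\tau\le T_0)\le\xi\quad(x\in\mathcal B). \tag{5}$$

**Lemma 2.** *Let $x\in\mathcal B$, $|y|\le r$, $0<\rho\le1$ and $T_1+1\le t\le T_0$. With $R=1+|y|/\sigma$,*
$$\mathbb P_x(t<\tau,\ |X_t-y|\le\rho\sigma)\ge\rho^{2d}e^{-CR^2}.$$

*Proof.* By (L2) and (5), with probability at least $1/2$ we have $\tau>t-1$ and $|X_{t-1}|\le C\sigma$. Start the driftless process at such a point. With probability at least $\rho^de^{-CR^2}$, it is in $B(y,\rho\sigma)$ at time 1 and has stayed within $\sigma$ of the chord between its endpoints. This uses the independence of the Brownian bridge and the endpoint. On that event the path stays in $B(0,2r)$, and $|g|\le C\sigma R$ along it. Apply Lemma 1 with $D=CR^2$. ∎

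We use the parabolic Harnack inequality [24] in the following form. If $v\ge0$ solves $\partial_sv=\frac12\Delta v+b\cdot\nabla v$ on $(-1,2)\times B(0,2)$ with $|b|\le C$, then $v(0,0)\le C'v(1,z)$ for $|z|\le1$.

Rescale space about $y$ by $\sigma/R$ and time by $R^{-2}$. The drift becomes $g/(\sigma R)$, which is bounded on that cylinder. So every solution $v\ge0$ of $\partial_sv=\mathcal Lv$ on $(0,\infty)\times\mathcal C$ satisfies
$$v(s,y)\le C\,v(s+R^{-2},z)\qquad(s\ge1,\ |y|\le r,\ |z-y|\le\sigma/R). \tag{6}$$

Finally, if $T\le1$ and $\sigma W^1_T\ge\operatorname{diam}\mathcal C+\sup|g|$, then $\tau\le T$. Therefore
$$F_g(x,T)\ge\exp\big(-C/(\varepsilon(T\wedge1))\big)\qquad(x\in\mathcal C,\ T>0). \tag{7}$$

### B. Proof of Theorem 1

**Lemma 3.** *There are $T_*=O(L)$, with $T_*\ge T_1$, and $\zeta=e^{-cL/\varepsilon}$ such that*
$$\Pi_{T_*}w(x)\le C\,\Pi_{T_*}w(x')+\zeta\qquad(x\in\mathcal C,\ x'\in\mathcal B,\ 0\le w\le1).$$

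*Proof.* Put $v(s,\cdot)=\Pi_sw$ and $t_1=T_1+2$. Combine (6) with Lemma 2, applied at time $t-R^{-2}$ with $\rho=1/R$. For any $T_*\le T_0$ this gives
$$v(T_*-t,y)\le e^{C_1(1+a(y))}\,v(T_*,x')\qquad(y\in\mathcal B,\ t_1\le t\le T_*-1), \tag{8}$$
where $C_1$ does not depend on $T_*$.

We now find a stopping time at which the factor in (8) has bounded expectation. Set
$$J_t=1+\int_{t_1}^t(a_s-\bar a)\,ds,\qquad \kappa=\inf\{t\ge t_1:\ a_t\le\min(\bar a+\alpha J_t/C_1,\ v_1/\varepsilon)\}.$$
On $[t_1,\kappa\wedge\tau)$ we have $\dot J>\min(\alpha J/C_1,\ v_1/\varepsilon-\bar a)$. So $J$ grows exponentially until it is of order $1/\varepsilon$, and then at rate at least $c/\varepsilon$. Hence there is a deterministic $t_2=O(L)$ such that $J_{t_2}\ge L/\varepsilon$ on $\{\kappa\wedge\tau>t_2\}$. Take $T_*=t_2+1$.

By (L1) and (L2),
$$\mathbb E_x[e^{\alpha J_{\kappa\wedge\tau\wedge t_2}};\,\tau>t_1]\le C.$$
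In particular, $\mathbb P_x(\kappa\wedge\tau>t_2)\le\zeta$. On $\{\kappa\le t_2,\ \kappa<\tau\}$ we have $X_\kappa\in\mathcal B$ and $C_1a_\kappa\le C_1\bar a+\alpha J_\kappa$. The strong Markov property and (8) give
$$v(T_*,x)\le\mathbb E_x[v(T_*-\kappa,X_\kappa);\,\kappa\le t_2,\ \kappa<\tau]+\zeta\le Cv(T_*,x')+\zeta.\qquad∎$$

**Lemma 4.** *For $0\le w\le1$ and $x\in\mathcal C$,*
$$|\Pi_{T_0}w(x)-\Pi_{T_0}1(x)\,\Pi_{T_0}w(0)|\le\varepsilon\,\Pi_{T_0}w(0)+\zeta .$$

*Proof.* We use Doeblin's argument. Write $T_0=(N+1)T_*+s$ with $0\le s<T_*$, so that $N\ge cL^2$. Put $w_j=\Pi_{(j+1)T_*+s}w$ and $M=\sup w_0$, which bounds every $w_j$. We may assume that $M>0$. Let $\overline w_j$ and $\underline w_j$ be the supremum and infimum of $w_j$ on $\mathcal B$.

By (5), $\underline w_{j+1}\ge(1-2\xi)\underline w_j$. Lemma 3 then gives
$$M\le C\underline w_0+\zeta\le2Cw_N(0)+\zeta. \tag{9}$$
The image of $(\overline w_j-w_j)\mathbb 1_{\mathcal B}$ under $\Pi_{T_*}$ equals $\overline w_j-w_{j+1}+O(\xi M)$ on $\mathcal B$. Applying Lemma 3 to this function divided by $M$, we get
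$$\overline w_j-\underline w_{j+1}\le C(\overline w_j-\overline w_{j+1})+O(\xi M).$$
Rearranging gives
$$\overline w_{j+1}-\underline w_{j+1}\le(1-1/C)(\overline w_j-\underline w_j)+O(\xi M).$$
Thus $\overline w_{N-1}-\underline w_{N-1}\le\varepsilon^2M$. By (5), for every $x\in\mathcal C$,
$$w_N(x)=\underline w_{N-1}\Pi_{T_*}1(x)+O(\varepsilon^2M),\qquad 0\le\Pi_{T_*}1(x)-\Pi_{T_0}1(x)\le2\xi .$$
At $x=0$ this gives $w_N(0)=\underline w_{N-1}+O(\varepsilon^2M)$. The difference in the lemma is therefore $O(\varepsilon^2M)$, and (9) finishes the proof. ∎

*Proof of Theorem 1.* Take $w=F_g(\cdot,1)$ in Lemma 4, so that $\Pi_{T_0}w(0)=\lambda_g$, and apply $\Pi_{t-T_0}$. For $t\ge T_0$,
$$|\mathbb P_x(t<\tau\le t+1)-\lambda_g\mathbb P_x(\tau>t)|\le\varepsilon\lambda_g+\zeta. \tag{10}$$
Lemma 2 and (6), both with $y=0$, give
$$\mathbb P_0(T_0<\tau\le2T_0)=\mathbb E_0[F_g(X_{T_0},T_0);\,\tau>T_0]\ge cF_g(0,T_0-1).$$
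By (10), the left side is at most $(T_0+1)(2\lambda_g+\zeta)$. By (7), the term $\zeta$ is negligible. Hence
$$\lambda_g\ge cF_g(0,T_0-1)/T_0\ge e^{-C/\varepsilon}. \tag{11}$$
So the right side of (10) is at most $2\varepsilon\lambda_g$. Iterating (10) gives
$$|\mathbb P_x(\tau>t+k)-(1-\lambda_g)^k\mathbb P_x(\tau>t)|\le2\varepsilon\big(1-(1-\lambda_g)^k\big)\le2\varepsilon\,\Psi_k(F_g(x,t),\lambda_g).\qquad∎$$

### C. Proof of Theorem 2 and Theorem 3

Let $\gamma$ be a path near $\overline{\mathcal C}$ with $\gamma(-\infty)=0$, and put $u=\dot\gamma-f(\gamma)$. By (2), $\frac d{dt}V(\gamma)\le-c|\gamma|^2+C|u|^2$. Hence
$$|\gamma(t)|^2+\int_{-\infty}^t|\gamma|^2\le C\int_{-\infty}^t|u|^2. \tag{12}$$
In particular, $U_*>0$.

**Lemma 5.** *(a) Optimal failure paths exist. Let $\gamma_j$ be paths on $(-\infty,0]$ with $\gamma_j(-\infty)=0$ that stay within $o(1)$ of $\overline{\mathcal C}$ and end within $o(1)$ of $\partial\mathcal C$. If $\limsup I(\gamma_j)\le U_*$, then $\sup_t\operatorname{dist}(\gamma_j(t),\Gamma)\to0$.*

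*(b) Along an optimal failure path, $u$ is continuous and never zero. Moreover, $|\gamma(-t_\varepsilon)|\le\sigma$ for some $t_\varepsilon\in[L,CL]$.*

*Proof.* (a) By (12), the paths $\gamma_j$ are bounded in $H^1(-\infty,0)$. A subsequence converges weakly and locally uniformly to a failure path $\gamma$, which is optimal by lower semicontinuity. Applied to a minimizing sequence, this proves existence. In particular, $0\in\Gamma$.

Suppose that $\gamma_j(t_j)\to x\notin\Gamma$ along such a subsequence. Then $x\ne0$ and $t_j\to-\infty$. By (12), the action of $\gamma_j$ before $t_j$ is at least $c|x|^2$. So $I(\gamma)\le U_*-c|x|^2$, a contradiction.

(b) Any path in $\mathbb R^d$ from 0 to $\partial\mathcal C$ becomes a failure path when it is stopped at its first visit to $\partial\mathcal C$. So $\gamma$ minimizes $I$ without a state constraint, and it obeys the Euler–Lagrange equation $\dot u=-Df(\gamma)^{\mathsf T}u$. This equation is linear in $u$, and $U_*>0$, so $u$ never vanishes.

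Compare $\gamma$ with the path that rests at 0 and then moves straight to $\gamma(t)$ in unit time. This gives $\int_{-\infty}^t|u|^2\le C|\gamma(t)|^2$. By (12), the function $j(t)=\int_{-\infty}^t|\gamma|^2$ satisfies $j\le Cj'$. Hence $j(t)\le Ce^{ct}$, which yields $t_\varepsilon$. ∎

Let $U(x)$ be the infimum of $I$ over finite-time paths in $\mathbb R^d$ from 0 to $x$. The function $U$ is Lipschitz, $U(0)=0$, and $U\ge U_*$ on $\partial\mathcal C$.

**Lemma 6.** *For all $v,T>0$, we have $\mathbb P^f_0(\sup_{t\le T\wedge\tau}U(X_t)\ge v)\le e^{-v/\varepsilon+CT}$.*

*Proof.* Resting at 0 is free, so we may use paths of duration at least 1. On the last unit of time, parametrized by $s\in[0,1]$, add $\pm sz$ to such a path $\gamma$, where $|z|\le1$. The two new actions sum to at most $2I(\gamma)+C(1+I(\gamma))|z|^2$. Hence $U$ is locally semiconcave.

Where $U$ is differentiable, extending a path with velocity $f+\nabla U$ shows that $f\cdot\nabla U+\frac12|\nabla U|^2\le0$. By Jensen's inequality and semiconcavity, the mollification $U_\eta$ at scale $\eta$ satisfies
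$$f\cdot\nabla U_\eta+\tfrac12|\nabla U_\eta|^2\le C\eta,\qquad \Delta U_\eta\le C\qquad\text{on }\overline{\mathcal C}.$$
So $\exp(U_\eta(X_t)/\varepsilon-C(1+\eta/\varepsilon)t)$, stopped at $\tau$, is a supermartingale. Apply the maximal inequality and let $\eta\to0$. ∎

**Lemma 7.** *(a) Let $\gamma$ be optimal, let $\psi\ge0$ tend to 0 in $C^2$ near $\overline{\mathcal C}$, and put $g=(1-\psi)f$. Then*
$$\log F_g(0,T_0-1)\ge-\frac{U_*}\varepsilon+\frac1{2\varepsilon}\int_{-L}^0\psi(\gamma)|u|^2dt-CL.$$

*(b) Every perturbation $g$ satisfies $F_g(0,T_0-1)\ge e^{-(U_*+o(1))/\varepsilon}$.*

*Proof.* (a) Build a path $\chi$ on $[0,t]$, with $t=O(L)$, from three pieces:

1. Go straight from 0 to $\gamma(-t_\varepsilon)$ in unit time.
2. Follow $\gamma$ to its end, with its velocity multiplied by $1-\psi$.
3. Move a distance $4\varepsilon$ along the outer normal at unit speed.

Put $\tilde u=\dot\chi-g(\chi)$. The first and last pieces cost $O(\varepsilon)$, so
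$$I_g:=\tfrac12\int_0^t|\tilde u|^2=\tfrac12\int_{-t_\varepsilon}^0(1-\psi(\gamma))|u|^2+O(\varepsilon).$$
Let $E=\{\sup_{s\le t}|X_s-\chi_s|\le\sigma,\ |X_t-\chi_t|\le\varepsilon\}$. Since $\partial\mathcal C$ is $C^1$, we have $\tau\le t\le T_0-1$ on $E$.

Let $\mathbb Q$ be the law of $\chi+\sigma W$. Under $\mathbb Q$, the event $E$ is $\{\sup_{s\le t}|W_s|\le1,\ |W_t|\le\sigma\}$. It is symmetric in $W$, and $\mathbb Q(E)\ge e^{-CL}$. With $q=(g(\chi+\sigma W)-g(\chi))/\sigma$,
$$\log\frac{d\mathbb P^g_0}{d\mathbb Q}=-\frac{I_g}\varepsilon-\frac1\sigma\int\tilde u\cdot dW+\frac1\sigma\int\tilde u\cdot q\,ds+\int q\cdot dW-\frac12\int|q|^2ds .$$
On $E$ we have $q=Dg(\chi)W+O(\sigma)$. Take expectations conditional on $E$. Terms that are odd in $W$ vanish, so the second, third and fifth terms contribute $O(L)$.

For the fourth term, let $Y$ be $\int q\cdot dW$ stopped when $|W|$ exceeds 1. Then $\mathbb E^{\mathbb Q}e^{-Y}\le e^{CL}$, and Jensen's inequality gives
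$$\mathbb E^{\mathbb Q}[-Y\mid E]\le CL-\log\mathbb Q(E)=O(L).$$
A second use of Jensen's inequality gives $\log\mathbb P^g_0(E)\ge-I_g/\varepsilon-CL$.

(b) Take $\psi=0$ above. By (12), $E\subset E'=\{\tau\le T_0-1,\ \int_0^\tau|X_s|^2ds\le C\}$. On $E'$ we have $\int_0^\tau|g-f|^2(X_s)\,ds\le2\varepsilon T_0+C\delta^2=o(1)$. Apply Lemma 1 to $E'$ with $D=o(1/\varepsilon)$. ∎

Lemmas 6 and 7, together with (11), show that $p=\lambda_f$ equals $e^{-(U_*+o(1))/\varepsilon}$, as stated in Section IV.

**Lemma 8.** *For every neighborhood $\mathcal O$ of $\Gamma$ there is $c_0>0$ such that every perturbation $g$ satisfies*
$$\mathbb P^g_0(\tau\le T_0+1,\ X_{[0,\tau]}\not\subset\mathcal O)\le e^{-(U_*+c_0)/\varepsilon}.$$

*Proof.* Let $\widetilde W$ be the piecewise linear interpolation of $W$, with step $\sigma$, on a grid covering $[0,T_0+1]$. Put $\chi=X-\sigma(W-\widetilde W)$ on $[0,\tau]$. Outside an event of probability $\exp(-c\varepsilon^{-5/4})$, we have $|\chi-X|\le\varepsilon^{1/8}$. Since $\dot\chi=g(X)+\sigma\widetilde W'$,
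$$|\dot\chi-f(\chi)|\le\sigma|\widetilde W'|+C\varepsilon^{1/8}+\delta|\chi| .$$
Taking $L^2$ norms and using (12) gives $(1-C\delta)\sqrt{2I(\chi)}\le\sigma\|\widetilde W'\|_2+o(1)$.

By Lemma 5(a), there is $c_0>0$ such that $I(\chi)\ge U_*+3c_0$ if $X$ leaves $\mathcal O$ by time $\tau$. Then $\frac12\|\widetilde W'\|_2^2\ge(U_*+2c_0)/\varepsilon$. The variable $\|\widetilde W'\|_2^2$ is chi-square with $O(T_0/\sigma)=o(1/\varepsilon)$ degrees of freedom. The Chernoff bound finishes the proof. ∎

*Proof of Theorem 2.* The function $\Psi_k$ is nonnegative, nondecreasing and concave in each argument on $[0,1]^2$. Multiplying one argument by $s\ge1$ therefore multiplies $\Psi_k$ by at most $s$. By Theorem 1, it suffices to compare the probabilities of the events $\{\tau\le T\}$ with $T\le T_0+1$, and of $\{T_0<\tau\le T_0+1\}$.

For (a), apply Lemma 1 with $D=T\varepsilon^{1+2\theta}$, taking $T=T_0+1$ for the last event. By (7) and (11), the logarithms of the two probabilities differ by $O(\varepsilon^\theta\sqrt{T_0})\to0$.

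For (b), only $x=0$ and $T\ge T_0$ are needed. By Lemma 7(b) and (11), these events have probability at least $e^{-(U_*+o(1))/\varepsilon}$ under both drifts. By Lemma 8, requiring the path to stay in the given neighborhood changes these probabilities by a factor $1-o(1)$. Apply Lemma 1 to the restricted events as in (a). ∎

*Proof of Theorem 3.* Some optimal path spends a fixed time interval in the given neighborhood of $y$. By Lemma 5(b), $\int_{-L}^0\psi(\gamma)|u|^2\ge c\varepsilon^{1-\theta}$.

Write $T=t+k$ with $t\in[T_0,T_0+1)$. By Lemma 7(a) and (11), both $F_{f_\varepsilon}(0,t)$ and $\lambda_{f_\varepsilon}$ are at least $\exp(-U_*/\varepsilon+c\varepsilon^{-\theta})$. By Lemma 6, both $F_f(0,t)$ and $\lambda_f$ are at most $\exp(-U_*/\varepsilon+CL^3)$. So both arguments of $\Psi_k$ grow by a factor that tends to infinity. Finally,
$$\tfrac12\min(1,q+k\lambda)\le\Psi_k(q,\lambda)\le\min(1,q+k\lambda),$$
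so Theorem 1 gives (3). ∎

### D. Proof of Theorem 4 and Theorem 5

Every local family is a perturbation, because it converges in $C^1$ on the convex hull of $\overline{\mathcal C}$ and vanishes at 0. The confinement claim in Theorem 4 is (L3) with $v=(b+1)\varepsilon L^2$. Below, "with high probability" means with probability tending to 1.

Fix $r_0>0$ with $3r_0<\operatorname{dist}(\overline{\mathcal C},\partial\Omega)$. Let $h\in\mathcal H$, and let $h_K$ be its Taylor polynomial of degree less than $K$ at $x\in\overline{\mathcal C}$. Cauchy's estimates give
$$|h(z)-h_K(z)|\le C\|h\|\,(|z-x|/2r_0)^K\qquad(z\in\mathbb C^d,\ |z-x|\le r_0). \tag{13}$$

**Lemma 9.** *In Theorems 4 and 5, let the data come from a local family. With high probability, every component $h$ of $\hat f-f_\varepsilon$ satisfies*
$$\int h(X_t)^2dt+\varepsilon\|h\|^2\le\varepsilon L^C.$$

*Proof.* Place the recorded paths one after another in time. Let $\Sigma_t$ and $\eta_t=\int_0^tk_{X_s}dW^i_s$ be the running integrals, and put $\Lambda_t=\Sigma_t+\varepsilon$. At the final time, $h=\Lambda^{-1}(\sigma\eta-\varepsilon f_{\varepsilon,i})$. The left side of the claim is
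$$\langle h,\Lambda h\rangle\le2\varepsilon\langle\eta,\Lambda^{-1}\eta\rangle+2\varepsilon\|f_{\varepsilon,i}\|^2 .$$
By Itô's formula, the drift of $\langle\eta_t,\Lambda_t^{-1}\eta_t\rangle$ is at most
$$\langle k_{X_t},\Lambda_t^{-1}k_{X_t}\rangle=\tfrac d{dt}\log\det(1+\Sigma_t/\varepsilon).$$
Hence $\mathbb E\langle\eta,\Lambda^{-1}\eta\rangle\le\mathbb E\log\det(1+\Sigma/\varepsilon)$.

The functions that vanish to order $K$ on a fixed finite $r_0$-net of $\overline{\mathcal C}$ form a subspace of codimension at most $CK^d$. By (13), the projection of $k_x$ onto it has norm at most $C2^{-K}$. So the eigenvalues of $\Sigma$ beyond the largest $CK^d$ sum to at most $Cn4^{-K}$. Every eigenvalue is at most $Cn$. With $K=\lceil\log(n/\varepsilon)\rceil=O(L^2)$, the log-determinant is at most $CK^{d+1}$. Markov's inequality finishes the proof. ∎

**Lemma 10.** *Let a record of length $n\ge1/\varepsilon$ come from a perturbation, with $\log n=o(1/\varepsilon)$. Let $0<\rho\le1$ satisfy $\rho=n^{-o(1)}$. With high probability, the record stays in $\mathcal B$ and spends time at least $n^{1-o(1)}$ in every ball $B(y,\rho\sigma)$ with $|y|\le\sigma$.*

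*Proof.* The first claim is (L3). For the second, it suffices to treat $O(\rho^{-d})$ balls of radius $\rho\sigma/2$ whose centers form a $\rho\sigma/2$-net of $B(0,\sigma)$.

Cut time into blocks of length $T_1+2$. By Lemma 2, a block that starts in $\mathcal B$ is within $\rho\sigma/4$ of a given center at time $T_1+1$ with probability at least $c\rho^{2d}$. Since $|g|\le C\sigma$ there, it then stays in the ball for time $c\rho^2$ with probability at least $1/2$. Binomial domination, the Chernoff bound and a union bound give total time at least $cn\rho^{2d+2}/L$ in every ball. ∎

We also need two polynomial inequalities. On a convex body of width $w$, a polynomial $P$ of degree at most $K$ satisfies [25]
$$\sup|\nabla P|\le4K^2w^{-1}\sup|P|. \tag{14}$$
Its supremum on the complex ball $\{|z|\le\sigma\}$ is at most $C^K$ times its supremum on $B(0,\sigma)$. This is Bernstein's growth inequality, applied in each variable on an inscribed cube.

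*Proof of Theorem 4(a).* Let $h$ be as in Lemma 9, and put $\rho=L^{-3}$ and $K=\lceil2bL\rceil$. By Lemmas 9 and 10, with high probability every ball $B(y,\rho\sigma)\subset B(0,\sigma)$ contains a point where $|h|\le n^{-1/2+o(1)}$. By (13) at $x=0$, we have $|h-h_K|\le n^{-1+o(1)}$ on $\{|z|\le\sigma\}$. Since $K^2\rho\to0$, (14) gives $|h_K|\le n^{-1/2+o(1)}$ on $B(0,\sigma)$. Since $C^K=n^{o(1)}$, it follows that
$$|h|\le e^{-s}\ \text{ on }\{|z|\le\sigma\},\qquad s=(b/2-o(1))L^2 .$$

Fix $0<\theta<G_{\overline{\mathcal C}}$. The set $\{G\ge\theta\}$ is compact in $\Omega$, so $|h|\le L^C$ on it by Lemma 9. Put $G_\sigma=\max_{|z|=\sigma}G=L/2+O(1)$ and
$$v=\frac{G_\sigma}s\log\frac{|h|}{L^C}-\theta .$$
Then $v$ is psh, and $v\le-G$ on the boundary of $\Omega'=\{G>\theta,\ |z|>\sigma\}$. The function equal to $\max(v,-G)$ on $\Omega'$ and to $-G$ elsewhere is therefore psh, and it competes in the definition of $-G$. Hence $v\le-G$ on $\Omega'$, that is,
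$$|h|\le L^C\varepsilon^{(b-o(1))(G-\theta)}\quad\text{on }\Omega'.$$

It follows that $\hat f-f_\varepsilon\to0$ uniformly on $\overline{\mathcal C}$. Suppose that $bG_\Gamma>1$, and take $\theta$ small. By continuity of $G$, there is $\theta'>0$ such that $|\hat f-f_\varepsilon|\le\varepsilon^{1+\theta'}$ on a fixed neighborhood of $\Gamma$. This neighborhood contains 0, so $\hat f$ is a perturbation with a deterministic $\delta$. Theorem 2(b) applies. If $bG_{\overline{\mathcal C}}>1$, the bound holds on $\overline{\mathcal C}$ and Theorem 2(a) applies. ∎

*Proof of Theorem 5(a).* Write $S$ as a finite union of convex bodies of diameter at most $r_0$, and put $\rho=L^{-3}$. Each body contains $O(\rho^{-d})$ balls of radius $c\rho$ such that each of its points is within $\rho$ of all points of some ball.

A rollout starts in the inner half of a given ball with probability at least $c\rho^d$. It then stays in the ball for time $c'\rho$ with probability at least $1/2$. So with high probability, every ball is occupied for total time at least $cn\rho^{d+1}$. By Lemma 9, every ball then contains a point where $|h|\le L^C\sqrt{\varepsilon/n}$.

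Apply (13) and (14) on each body with $K=\lceil\log(n/\varepsilon)\rceil=O(L)$. As before, this gives
$$|h|\le e^{-s}\ \text{ on }S,\qquad s=\big(\tfrac{1+b}2-o(1)\big)L .$$
Fix $0<\theta<\omega_{\overline{\mathcal C}}$. On $\{\omega>\theta\}$, glue $v=s^{-1}\log(|h|/L^C)-\theta$ to $-\omega$ as in the previous proof. The result competes in the definition of $-\omega$, so $|h|\le L^Ce^{-s(\omega-\theta)}$ on that set. The condition $b>2/\omega_\Gamma-1$ says that $\frac{1+b}2\,\omega_\Gamma>1$. We conclude by Theorem 2 as before, and likewise for $\overline{\mathcal C}$. ∎

*Proof of Theorems 4(b) and 5(b).* Let $\Theta$ denote $G$ or $\omega$, respectively. Let $y$ minimize $\Theta$ on $\Gamma$, and fix a small $\theta>0$.

*Step 1: a holomorphic function that the data cannot detect.* The Ohsawa–Takegoshi theorem [20], [21] gives the following. For $v$ psh on $\Omega$ and $v(y')>-\infty$, there is a holomorphic $q_0$ with
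$$q_0(y')=e^{v(y')},\qquad \int_\Omega|q_0|^2e^{-2v}\le C,$$
where $C$ depends only on $\Omega$. Take $v=-m\Theta$ with $m$ a large integer, and take $y'=ty$. Here $t<1$ is so close to 1 that $\Theta(ty)<\Theta(y)+\theta/2$ and, in the rollout case, $\omega>1-\theta$ on $tS$. For every complex ball in $\Omega$ with center $z$ and radius $\rho$, the sub-mean value inequality gives
$$|q_0(z)|\le C\rho^{-d}\exp\Big(-m\min_{|z'-z|\le\rho}\Theta(z')\Big). \tag{15}$$

By convexity, $t\Omega$ is relatively compact in $\Omega$. Put $q(z)=c_1q_0(tz)$, with $c_1>0$ small and independent of $m$. For a large fixed $m\ge d/\theta$, we obtain
$$|q|\le\tfrac12\ \text{ on }\Omega,\qquad |q(y)|>e^{-m(\Theta(y)+\theta)}.$$
In the rollout case, (15) also gives $|q|\le e^{-m(1-\theta)}$ on $S$. In the record case, (15) with $\rho=|z|$ gives $|q(z)|\le C_m|z|^{m-d}$.

*Step 2: the alternative drift.* Put
$$\psi(z)=\big(q(z)\overline{q(\bar z)}\big)^j,\qquad j=\Big\lfloor\frac{(1-\theta)L}{2m(\Theta(y)+\theta)}\Big\rfloor,\qquad f_\varepsilon=(1-\psi)f .$$
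Since $|\psi|\le4^{-j}$ on $\Omega$, this is a local family, and $\psi\to0$ in $C^2$ near $\overline{\mathcal C}$. At real points, $\psi=|q|^{2j}\ge0$, and $\psi\ge\varepsilon^{1-\theta}$ on a fixed neighborhood of $y$. Theorem 3 gives (3).

*Step 3: indistinguishability.* For any of the designs considered, the Kullback–Leibler divergence between the data laws is
$$\mathrm{KL}=\frac1{2\varepsilon}\,\mathbb E^f\!\int|\psi f|^2(X_t)\,dt.$$
Put $\mu=(1-\theta)^2/(\Theta(y)+\theta)$.

For paths in $S$ we have $\psi\le C\varepsilon^\mu$, so $\mathrm{KL}\le C\varepsilon^{2\mu-1-b}$.

For the record, put $s=2j(m-d)$, so that $\mu L-O(1)\le s=O(L)$ and $\psi^2\le(C|x|)^{2s}$. By (L2), $\mathbb E_0[|X_t|^{2s};t<\tau]\le(Cs\varepsilon)^s$. Therefore
$$\mathrm{KL}\le Cn\varepsilon^{-1}(Cs\varepsilon)^s\le\exp\big((b-\mu)L^2+O(L\log L)\big).$$

As $\theta\to0$, we have $\mu\to1/\Theta(y)$. Under the respective hypotheses on $b$, it follows that $\mathrm{KL}\to0$ for small $\theta$. Pinsker's inequality finishes the proof. ∎

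### E. Proof of Theorem 6

*Proof of (a).* Put $n=\exp(\varepsilon^{-\theta})$. By Lemma 10, with high probability the record contains no failure.

*Step 1: the estimator.* Let $B_0>\|f\|_A$ be the known bound. The set $\{\|g\|_A\le B_0\}$ is bounded in $C^d(Q)$. By [26], it contains an $n^{-1/4}$-net $\mathcal N$ for the uniform norm with $\log|\mathcal N|\le Cn^{1/4}$. Let $\hat f$ maximize $\int g(X)\cdot dX-\frac12\int|g(X)|^2dt$ over $g\in\mathcal N$, and put $\hat F=F_{\hat f}$.

Up to a term independent of $g$, this criterion is $Z_g-E_g/2$, where
$$Z_g=\sigma\int(g-f_\varepsilon)(X)\cdot dW,\qquad E_g=\int|g-f_\varepsilon|^2(X)\,dt.$$
The exponential martingale inequality gives $\mathbb P(|Z_g|\ge E_g/4+2\varepsilon\sqrt n)\le2e^{-\sqrt n}$. Take a union bound over $\mathcal N$, and compare $\hat f$ with the net point nearest to $f_\varepsilon$. With high probability,
$$E_{\hat f}\le C\sqrt n. \tag{16}$$

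*Step 2: Bang's argument.* We claim that $|\hat f-f_\varepsilon|\le\varepsilon^2$ on $Q$ whenever (16) and the conclusion of Lemma 10 hold, with $\rho$ as chosen below. Theorem 2(a) then proves (a).

Suppose that the claim fails. Then some component $h$ of $(\hat f-f_\varepsilon)/(2B_0)$ satisfies $|h(x_0)|\ge e^{-k_0}$ at some $x_0\in Q$, where $k_0=\lceil3L\rceil$. Restrict $h$ to a diameter of $Q$ through $x_0$, parametrized by arclength from the origin, and set
$$\beta(t)=\max_{k\ge0}\frac{|h^{(k)}(t)|}{(eA)^kM_k}.$$
The $k$th term is at most $e^{-k}$, and its derivative is at most $eAm_{k+1}\beta$ in absolute value. Where $\beta>e^{-j}$, only terms with $k<j$ can attain the maximum. There, $|(\log\beta)'|\le eAm_j$ almost everywhere. So $\beta$ needs a distance of at least $1/(eAm_j)$ to fall from $e^{-(j-1)}$ to $e^{-j}$.

Put $N=\lceil\varepsilon^{-\theta/2}\rceil$, and let $k_1\le N$ be the largest index with $m_{k_1}\le N^2$. Since $m_k\ge k$,
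$$\sum_{k_0<k\le k_1}\frac1{m_k}\ge\Xi(N)-\sum_{\log N<k\le k_0}\frac1k-\frac1N\to\infty .$$
Hence $\beta>e^{-k_1}$ and $|(\log\beta)'|\le eAN^2$ on the whole diameter.

Let $k<k_1$ attain the maximum at $t=0$, so that $|h^{(k)}(0)|\ge e^{-N}$. Put $\ell=\min(\sigma,c/N^2)$. On $[0,\ell]$ we have $\beta\le2\beta(0)$, and hence $|h^{(k+1)}|\le2eAN^2|h^{(k)}(0)|$. So $|h^{(k)}|\ge e^{-N}/2$ on this interval. Taking the $k$th finite difference with step $\ell/N$ gives
$$\sup_{[0,\ell]}|h|\ge\tfrac12e^{-N}(\ell/2N)^N\ge e^{-CNL}=n^{-o(1)} .$$
Since $h$ is uniformly Lipschitz, $|h|\ge n^{-o(1)}$ on some ball $B(y,\rho\sigma)$ with $|y|\le\sigma$, where $\rho=e^{-CNL}$ is deterministic. Lemma 10 gives $E_{\hat f}\ge n^{1-o(1)}$, which contradicts (16). ∎

*Proof of (b).* Choose integers $N\to\infty$ along which $\Xi(N)$ is bounded, and put $\varepsilon=1/N$. Let $y$ be the endpoint of an optimal failure path. Fix $\rho>0$ such that $U\ge(1-\theta/2)U_*$ on $B(y,2\rho)$.

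*Step 1: the alternative drift.* We truncate the classical convolution construction [27] at both ends. Put $k_0=\lceil L/4\rceil$ and $w_k=c_1/\max(m_k,k_0)$ for $1\le k\le N$. For a small constant $c_1$,
$$\sum_kw_k\le c_1(1+\log4+\Xi(N))\le\rho/2 .$$
Let $\mu_k$ be the uniform probability measure on $B(0,w_k)$, and let $\nu$ be the centered Gaussian measure with covariance $(c_1^2/N)\mathrm{Id}$. Decreasing $c_1$, we have $\nu(|z|>\rho/4)\le e^{-U_*/\varepsilon}$. Define
$$\psi=\sigma\,\mathbb 1_{B(y,\rho)}*\mu_1*\cdots*\mu_N*\nu .$$
Then $\psi\ge0$ everywhere, $\psi\ge\sigma/2$ on $B(y,\rho/4)$, and $\psi\le e^{-U_*/\varepsilon}$ outside $B(y,2\rho)$.

To bound a directional derivative of order $j$, place one derivative on each of $\mu_1,\dots,\mu_{j\wedge N}$ and the remaining $i$ derivatives on $\nu$. The derivative of $\mu_k$ has total variation at most $d/w_k\le Cm_k\max(1,k_0/k)$. The $i$th derivative of $\nu$ has total variation at most
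$$(\sqrt N/c_1)^i\sqrt{i!}\le C^i\prod_{l\le i}(N+l)\le C^i\prod_{l\le i}m_{N+l}.$$
Since $\prod_{k\le k_0}(k_0/k)\le e^{k_0}$, we obtain
$$|\partial_v^j\psi|\le\sigma e^{k_0}C^jM_j\le e\,\varepsilon^{1/4}C^jM_j .$$
The Leibniz rule and $M_iM_{j-i}\le M_j$ give $\|\psi f\|_{A'}\to0$ for $A'=A+C$. Thus $f_\varepsilon=(1-\psi)f$ is a local family in $\mathcal M_{A'}$. By Theorem 3, it satisfies (3).

*Step 2: indistinguishability.* Let $n=\exp((1-\theta)U_*/\varepsilon)$. Under the drift $f$, let $w(x)$ be the probability of visiting $B(y,2\rho)$ during $[0,1\wedge\tau]$ from $x$. For $t\ge T_*$, Lemmas 3 and 6 give
$$\Pi_tw(0)\le\sup_x\Pi_{T_*}w(x)\le C\,\Pi_{T_*}w(0)+\zeta\le e^{-(1-\theta/2)U_*/\varepsilon+CL}.$$
Lemma 6 gives the same bound for a visit before time $T_*+1$. Summing over unit intervals, we find that with high probability under $f$ the record avoids $B(y,2\rho)$.

Now stop the record at its first visit to that ball. The two laws of the stopped record have divergence at most $Cn\varepsilon^{-1}e^{-2U_*/\varepsilon}\to0$. So the ball is also avoided with high probability under $f_\varepsilon$, and the total variation distance between the laws of the full records tends to 0. ∎
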